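\documentclass[11pt]{amsart}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SAT}{\text{\upshape MDL-SAT}}

\title{The hard fragments of modular difference logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a modulus $N$ and a finite set of forms $x+k\leq y+\ell$ of non-strict inequalities between residues. We prove that satisfiability of systems of such constraints is NP complete, except in two polynomial-time cases: one constant assignment satisfies all the forms, or $N$ is even and all the offsets $k,\ell$ are congruent modulo $N/2$. Bj{\o}rner, Blass, Gurevich and Musuvathi had proved hardness for one pair of forms and $N\geq4$. For systems of strict inequalities, we lower their hardness bound from $N\geq 9$ to $N\geq5$, which is optimal unless P$=$NP.
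\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper answers the following question: For which moduli $N$, and which sets of permitted offset pairs $(k,\ell)$, is it hard to decide whether a system of inequalities $x+k\leq y+\ell$ has a solution in arithmetic modulo $N$? These inequalities make up modular difference logic (MDL), introduced by Bj{\o}rner, Blass, Gurevich and Musuvathi~\cite{BBGM} to model the comparisons that programs perform on machine words. Over the integers, the problem amounts to a search for a negative cycle in a graph. Overflow makes it harder. The main theorem of~\cite{BBGM} says that, for $N\geq4$, the two forms $x+1\leq y$ and $x\leq y-1$ already give an NP hard problem.

A given program may use only a few offsets, and one could hope that many other sets of forms are easy. We show that there are just two ways to escape hardness. One is that a single constant assignment satisfies all the forms, so that every system is satisfiable. The other is that $N$ is even and all offsets are congruent modulo $N/2$, and then the problem reduces to 2-SAT. \emph{For every modulus, every other set of forms gives an NP complete problem} (Theorem~\ref{th:main}).

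Two further results concern variants considered in~\cite{BBGM}. Systems of strict inequalities $x+k<y+\ell$ were shown there to be hard for $N\geq9$. We prove that two strict forms suffice for hardness when $N\geq5$, and that all strict forms together are easy when $N\leq4$ (Theorem~\ref{th:strict}). We do not classify the individual strict fragments. We also classify the finite sets of non-strict forms over the infinite model of~\cite{BBGM}, which describes very large moduli. There only the first way of escape remains (Theorem~\ref{th:inf}).

After~\cite{BBGM}, Gange, S{\o}ndergaard, Stuckey and Schachte~\cite{GSSS} proved strong NP completeness for a related kind of modular difference constraints and studied practical solvers. The dichotomy theorem of Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk} implies that each fragment with a finite modulus is either polynomial time or NP complete, according to whether certain operations, called polymorphisms, exist. That theorem leaves the task of finding out which fragments have such operations. As far as we know, this task has not been carried out for MDL, and it is the one we solve. Our main outside tool is the theorem of Barto and Kozik~\cite{BK} on cyclic polymorphisms.

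\section{Fragments of modular difference logic}\label{sec:MDL}

Fix a positive integer $N$. As in~\cite{BBGM}, we write $i_N\in\{0,\dots,N-1\}$ for the residue of an integer $i$, and $i\leq_N j$ for $i_N\leq j_N$; the relations $<_N$ and $=_N$ are similar. We let integers stand for their residues when no confusion can result.

A \emph{form} is a pair $(k,\ell)$ of integers, called its \emph{offsets}. A constraint of that form is an inequality
\[
 x+k\ \leq_N\ y+\ell,
\]
where the variables $x,y$ need not be distinct. A \emph{fragment} is a finite set $F$ of forms, and $\SAT_N(F)$ is the satisfiability problem for systems of constraints whose forms belong to $F$. We say that $F$ is
\begin{itemize}
\item \emph{trivial} modulo $N$ if there is a residue $c$ such that $c+k\leq_N c+\ell$ for all $(k,\ell)\in F$;
\item \emph{Boolean} modulo $N$ if $N$ is even and all the offsets that occur in $F$, on either side, are congruent to one another modulo $N/2$.
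\end{itemize}

\begin{proposition}\label{prop:easy}
If $F$ is trivial or Boolean modulo $N$, then $\SAT_N(F)$ is solvable in polynomial time.
\end{proposition}

\begin{proof}
In the trivial case, assigning $c$ to all variables solves every system. In the Boolean case let $N=2d$. After translating all variables by one constant, we may assume that every offset is $0$ or $d$. The rounding map $x\mapsto d\lfloor x_N/d\rfloor$ preserves $\leq_N$ and commutes with addition of $d$ modulo $N$. Hence it takes solutions to solutions, and we may restrict the variables to $\{0,d\}$. Every constraint is then an implication between two literals, and we have an instance of 2-SAT.
\end{proof}

It helps to picture the residues on a circle. Put $\pi_a(x)=(x-a)_N$; this is the position of $x$ when the circle is cut open just before $a$. The form $(k,\ell)$ defines the relation
\[
 R_{a,b}=\{(x,y):\pi_a(x)\leq\pi_b(y)\},\qquad\text{where } a=-k,\ b=-\ell .
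\]
We call $a$ and $b$ the \emph{cuts} of the form. The \emph{arc} $[u,v)$ consists of the residues $x$ with $\pi_u(x)<\pi_u(v)$. It is empty if $u=_Nv$, and otherwise it is the complement of $[v,u)$.

A \emph{loop} of a binary relation $R$ is an element $x$ with $(x,x)\in R$. Since $\pi_a(x)=(\pi_b(x)-\pi_b(a))_N$, we have $\pi_a(x)>\pi_b(x)$ exactly when $\pi_b(x)<\pi_b(a)$. So the residues that are not loops of $R_{a,b}$ form the arc $[b,a)$, which we call the \emph{gap} of $(a,b)$. A fragment is nontrivial if and only if its gaps cover the circle.

\begin{remark}\label{rem:test}
Both conditions can be tested in polynomial time, even if $N$ and $F$ are given in binary. Indeed, a point that moves backward around the circle can enter the gap $[b,a)$ only from $a$. So, to test a nonempty $F$ for triviality, it suffices to try the values $c=-k$ with $(k,\ell)\in F$.
\end{remark}

\section{Symmetric polymorphisms}\label{sec:sym}

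Let $\Gamma$ be a finite set of relations on the residues, and let CSP$(\Gamma)$ be the satisfiability problem for conjunctions of constraints that use these relations. A $p$-ary operation $f$ \emph{preserves} a relation if applying $f$ coordinatewise to any $p$ tuples of the relation gives a tuple of the relation. It is a \emph{polymorphism} of $\Gamma$ if it preserves every member of $\Gamma$. In that case it also preserves every relation definable from $\Gamma$ by conjunction and existential quantification. We identify a fragment with its set of relations.

An operation is \emph{cyclic} if its value is unchanged by cyclic shifts of the arguments, and \emph{symmetric} if its value is unchanged by all permutations of the arguments.

\begin{proposition}[\cite{BJK,BK}]\label{prop:BK}
Let $\Gamma$ be a finite set of relations on an $N$-element set. If there is a prime $p>N$ such that $\Gamma$ has no cyclic polymorphism of arity $p$, then {\upshape CSP}$(\Gamma)$ is NP complete.
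\end{proposition}

For cores this is the combination of Theorems~1.4 and~4.1 of~\cite{BK}. The general case follows because a structure and its core have the same CSP, and a cyclic polymorphism of the core, composed with a retraction onto the core, is a cyclic polymorphism of the structure.

Call $\Gamma$ \emph{tame} if it has a symmetric polymorphism of arity $p$ for every prime $p>N$. Symmetry is in general a stronger requirement than cyclicity. For the relations that concern us, sorting the arguments turns one into the other.

\begin{lemma}\label{lem:sort}
Suppose that every relation in $\Gamma$ is unary or is defined by a condition $\pi_a(x)\leq\pi_b(y)$, $\pi_a(x)<\pi_b(y)$ or $\pi_a(x)=\pi_b(y)$. If $\Gamma$ is not tame, then {\upshape CSP}$(\Gamma)$ is NP complete.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:BK}, it suffices to turn a cyclic polymorphism $f$ into a symmetric one of the same arity. For a tuple $\bar x$ of residues, let $\bar x^{(a)}$ be its rearrangement in nondecreasing order of $\pi_a$. The operation $g(\bar x)=f(\bar x^{(0)})$ is symmetric and preserves the unary relations of $\Gamma$. Since $\bar x^{(a)}$ is a cyclic shift of $\bar x^{(0)}$, we have $g(\bar x)=f(\bar x^{(a)})$ for every $a$.

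Suppose that $R_{a,b}\in\Gamma$ and that $\pi_a(x_i)\leq\pi_b(y_i)$ for all $i$. For each $j$, the $j$th smallest of the numbers $\pi_a(x_i)$ is at most the $j$th smallest of the numbers $\pi_b(y_i)$. So $\bar x^{(a)}$ and $\bar y^{(b)}$ are related by $R_{a,b}$ in every coordinate, and applying $f$ gives $(g(\bar x),g(\bar y))\in R_{a,b}$. The same argument works with $<$ or $=$ in place of $\leq$.
\end{proof}

The value of a symmetric operation $g$ of arity $p$ depends only on how often each residue occurs among the arguments. So we can write $g(\mu)$, where $\mu$ is a \emph{weighting} of total $p$, that is, an assignment of nonnegative integers to the residues with sum $p$. For integers $u\leq v$, put $\mu[u,v)=\sum_{u\leq i<v}\mu(i_N)$.

\begin{lemma}\label{lem:weights}
Let $g$ be a symmetric $p$-ary operation that preserves $R_{a,b}$, and let $\mu,\nu$ be weightings of total $p$. If $\mu[a,a+t)\geq\nu[b,b+t)$ for $t=1,\dots,N$, then $(g(\mu),g(\nu))\in R_{a,b}$.
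\end{lemma}

\begin{proof}
List the residues with multiplicities $\mu$ as $x_1,\dots,x_p$ in order of $\pi_a$, and with multiplicities $\nu$ as $y_1,\dots,y_p$ in order of $\pi_b$. If $\pi_b(y_j)=t-1$, then $\mu[a,a+t)\geq\nu[b,b+t)\geq j$, and therefore $\pi_a(x_j)\leq t-1$. Thus every pair $(x_j,y_j)$ is in $R_{a,b}$.
\end{proof}

\section{All other fragments are NP hard}\label{sec:hard}

We now show that Proposition~\ref{prop:easy} accounts for all the easy fragments, unless P$=$NP.

\begin{theorem}\label{th:main}
Let $N$ be any positive integer. If a fragment $F$ is neither trivial nor Boolean modulo $N$, then $\SAT_N(F)$ is NP complete.
\end{theorem}

\begin{proof}
We assume that $F$ is tame and nontrivial, and we prove that it is Boolean. By Lemma~\ref{lem:sort}, this is enough.

Let $E$ be the set of pairs $(a,b)$ of residues such that every polymorphism of $F$ preserves $R_{a,b}$. It contains the pair of cuts of every form in $F$, so the gaps of its members cover the circle. It has two closure properties.
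\begin{enumerate}
\item[(E1)] If $(a,b),(b,c)\in E$, then $(a,c)\in E$.
\item[(E2)] If $(a,b),(b,a)\in E$, then $E$ is closed under adding any multiple of $b-a$ to either coordinate.
\end{enumerate}
The first holds because $R_{a,c}(x,z)$ is equivalent to $\exists y\,(R_{a,b}(x,y)\wedge R_{b,c}(y,z))$. The second holds because $R_{a,b}(x,y)\wedge R_{b,a}(y,x)$ defines the translation $y=_Nx+b-a$, and composing $R_{u,v}$ with a translation on either side translates the corresponding cut.

\medskip\noindent
\emph{Step 1: An order-reversing map.}
By Dirichlet's theorem on primes in arithmetic progressions, there is a prime $p>N$ of the form $MN-1$. Let $g$ be a symmetric polymorphism of arity $p$. For a residue $h$, let $\eta_h$ give weight $M-1$ to $h$ and weight $M$ to every other residue, and put $\varphi(h)=g(\eta_h)$.

For $1\leq t\leq N$, the number $\eta_h[a,a+t)$ is $Mt-1$ if $\pi_a(h)<t$ and is $Mt$ otherwise. So Lemma~\ref{lem:weights} shows that, for every $(a,b)\in E$,
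\begin{equation}\label{eq:reverse}
 \pi_a(h)\geq\pi_b(h')\quad\Longrightarrow\quad
 \pi_a(\varphi(h))\leq\pi_b(\varphi(h')).
\end{equation}
Taking $h'=h$, we see that $\varphi$ maps the gap of each member of $E$ into the complement of that gap. This has the following consequence.
\begin{enumerate}
\item[(E3)] If $(u,v),(u',v')\in E$ and the arcs $[u,v)$, $[u',v')$ are nonempty and disjoint, then these arcs cover the circle.
\end{enumerate}
Indeed, a residue $h$ outside both arcs would lie in both gaps, and then $\varphi(h)$ would lie in both arcs.

\medskip\noindent
\emph{Step 2: Two gaps cover the circle.}
Choose $m$ members of $E$ whose gaps cover the circle, with $m$ as small as possible. No gap is the whole circle, so $m\geq2$. Suppose, toward a contradiction, that $m\geq3$.

The chosen gaps are nonempty, and none of them contains another. Represent them by integer intervals $[b_j,a_j)$ with $0\leq b_0<\dots<b_{m-1}<N$ and with lengths $\gamma_j=a_j-b_j$ between $1$ and $N-1$. Extend the notation to all $j\in\Z$ by $b_{j+m}=b_j+N$ and $a_{j+m}=a_j+N$. The sequence $(b_j)$ is strictly increasing. So is the sequence $(a_j)$, because no chosen gap contains another.

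The two sequences have no common term. For suppose that $a_j=b_i$. Then gaps $i$ and $j$ are different, since $0<b_i-b_j<N$, and their union is represented by $[b_j,a_i)$. If $a_i-b_j\geq N$, these two gaps cover the circle. Otherwise their union is the gap of $(a_i,b_j)$, and this pair is in $E$ by (E1). Either way, the minimality of $m$ is contradicted.

We shall construct a weighting in which every chosen gap is a lightest arc of its length. A symmetric polymorphism will send this weighting to a residue outside all the chosen gaps. The construction borrows the dual potentials from the familiar fact of optimal transport that a monotone matching minimizes the sum of squared distances. We verify directly all that we need.

Define integers $w_j$, for $j\in\Z$, by
\[
 w_0=0,\qquad w_{j+1}-w_j=-(\gamma_j+\gamma_{j+1})(b_{j+1}-b_j).
\]
These differences have period $m$, so $w_{j+m}=w_j+w_m$. Put
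\[
 D(i,j)=w_i-\gamma_i^2-w_j+(a_i-b_j)^2 .
\]
Then $D(i,i)=0$, and
\[
 D(i,j+1)-D(i,j)=(b_{j+1}-b_j)(a_j+a_{j+1}-2a_i).
\]
The right side is a positive integer for $j\geq i$ and a negative integer for $j<i$. Hence $D(i,j)\geq|i-j|$.

Let $r=Nw_m-1$, and choose a function $\Psi:\Z\to\Z$ such that $\Psi(x+N)=\Psi(x)+r$ for all $x$ and
\[
 \Psi(b_j)=Nw_j-\lfloor j/m\rfloor,\qquad \Psi(a_j)=\Psi(b_j)-N\gamma_j^2
\]
for all $j$. This is possible because the $a$'s and $b$'s are all distinct, and the prescribed values increase by $r$ when $j$ increases by $m$. For all $i$ and $j$,
\begin{equation}\label{eq:potential}
 \Psi(a_i)-\Psi(b_j)+N(a_i-b_j)^2
 =N\,D(i,j)-\lfloor i/m\rfloor+\lfloor j/m\rfloor\ \geq\ 0 .
\end{equation}

Let $\varepsilon(x)$ be $1$ if $x$ is one of the $b$'s, $-1$ if $x$ is one of the $a$'s, and $0$ otherwise. Put $\Phi=\Psi+K\varepsilon$. We claim that, if the integer $K$ is large enough, then
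\begin{equation}\label{eq:lightest}
 \Phi(x+\gamma_s)-\Phi(x)\ \geq\ -N\gamma_s^2-2K\ =\ \Phi(a_s)-\Phi(b_s)
\end{equation}
for all integers $x$ and $s$. If $x=b_j$ and $x+\gamma_s=a_i$ for some $i,j$, this follows from~\eqref{eq:potential}. In all other cases $\varepsilon(x+\gamma_s)-\varepsilon(x)\geq-1$, so the left side is at least $\Psi(x+\gamma_s)-\Psi(x)-K$. By periodicity, $\Psi(x+\gamma_s)-\Psi(x)$ takes only finitely many values. The claim follows.

Fix such a $K$ and put $\mu(x)=\Phi(x+1)-\Phi(x)+L$. This function has period $N$, and its sum over a period is $r+LN$. Since $r\equiv-1\pmod N$, Dirichlet's theorem lets us choose the integer $L$ so that $\mu$ is nonnegative and $r+LN$ is a prime greater than $N$. Let $g'$ be a symmetric polymorphism of that arity. By~\eqref{eq:lightest} with $x=b_s+t$,
\[
 \mu[a_s,a_s+t)-\mu[b_s,b_s+t)
 =\Phi(a_s+t)-\Phi(b_s+t)-\Phi(a_s)+\Phi(b_s)\ \geq\ 0
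\]
for all $s$ and all $t\geq0$. By Lemma~\ref{lem:weights}, $g'(\mu)$ is a loop of every $R_{a_s,b_s}$. So it lies in none of the chosen gaps, although they cover the circle. This contradiction shows that $m=2$.

\medskip\noindent
\emph{Step 3: All cuts are congruent modulo $N/2$.}
The complements of the two chosen gaps are nonempty disjoint arcs. By (E3), they cover the circle. Thus $E$ contains pairs $(a,b)$ and $(b,a)$ with $a\neq b$. Let $d=\gcd(b-a,N)$, so that $d\leq N/2$. By (E2), $E$ is closed under adding multiples of $d$ to either coordinate. In particular it contains $(a,a)$, $(a,a+d)$ and $(a+d,a+2d)$. Applying (E3) to the last two pairs gives $N=2d$.

Now let $(u,v)$ be any member of $E$. Suppose that $v\not\equiv u\pmod d$. After adding $d$ to $v$ if necessary, we have $0<(v-u)_N<d$. Then the pairs $(u,v)$ and $(u+d,v+d)$ violate (E3). So $v\equiv u\pmod d$.

It follows that $(u,u+d)$ and $(u+d,u)$ are in $E$. Hence $\varphi$ maps each of the half circles $[u,u+d)$ and $[u+d,u)$ into the other. The same is true with $a$ in place of $u$. Suppose that $u\not\equiv a\pmod d$. After adding a multiple of $d$ to $u$, which does not change its pair of half circles, we have $a<u<a+d$. Then
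\begin{align*}
 \varphi(a)&\in[a+d,a)\cap[u,u+d)=[a+d,u+d),\\
 \varphi(u)&\in[a+d,a)\cap[u+d,u)=[u+d,a),
\end{align*}
and so $\pi_a(\varphi(a))<\pi_a(\varphi(u))$. But~\eqref{eq:reverse}, for the pair $(a,a)$ with $h=u$ and $h'=a$, gives $\pi_a(\varphi(u))\leq\pi_a(\varphi(a))$.

We conclude that $u\equiv v\equiv a\pmod d$ for all $(u,v)\in E$. The offsets of $F$ are the negatives of its cuts, so $F$ is Boolean.
\end{proof}

\begin{remark}
Consider the two forms $x+k\leq_N y$ and $x\leq_N y-k$, where $0<k<N$. Their sets of loops are the arcs $[-k,0)$ and $[0,k)$. So this fragment is NP complete for $k<N/2$, Boolean for $k=N/2$, and trivial for $k>N/2$. The case $k=1$ is the main theorem of~\cite{BBGM}, with the modulus $3$ now included. (That case can also be deduced from the theorem of~\cite{BHM} on semicomplete digraphs, by intersecting the two relations.)

Hardness need not be caused by two forms, or by any bounded number of them. For $N\geq3$, the $N$ forms $x+j\leq_N y+j+1$ with $0\leq j<N$ make an NP complete fragment. Each of their gaps is a single residue, so every proper subset of this fragment is trivial.
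\end{remark}

\begin{remark}
Suppose that $F$ is fixed and $N$ is given with the input. The problem is still in NP~\cite[Section~6]{BBGM}. It is NP complete if there is a modulus for which $F$ is neither trivial nor Boolean. Otherwise it is solvable in polynomial time, by Remark~\ref{rem:test} and the proof of Proposition~\ref{prop:easy}.
\end{remark}

\section{Strict inequalities}\label{sec:strict}

Lemma~\ref{lem:sort} applies to strict inequalities too. We use it to find the modulus at which they become hard.

\begin{theorem}\label{th:strict}
If $N\geq5$, then satisfiability of systems of constraints
\[
 x+2\ <_N\ y+1\quad\text{or}\quad x\ <_N\ y-1
\]
is NP complete. If $N\leq4$, then satisfiability of systems of constraints $x+k<_Ny+\ell$, with arbitrary offsets, is decidable in polynomial time.
\end{theorem}

\begin{proof}
Let $N\geq5$. After translating all variables by $2$, the two relations are
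\[
 S=\{(x,y):\pi_0(x)<\pi_1(y)\},\qquad T=\{(x,y):\pi_2(x)<\pi_3(y)\}.
\]
The only loop of $S$ is $0$, and the only loop of $T$ is $2$. Both relations contain $(0,2)$ and $(2,0)$. By Lemma~\ref{lem:sort}, it suffices to show that there is no symmetric polymorphism $g$ of odd arity $2n+1\geq3$. Suppose there is one. We use exponents to denote repetition.

Case 1: $N\geq6$. Both relations contain $(2,4)$ and $(4,0)$. Apply $g$ to the pairs $(0,2)^n$, $(2,0)^{n-1}$, $(2,4)$, $(4,0)$. This shows that $g(0^n,2^n,4)$ is a loop of both $S$ and $T$, which is impossible.

Case 2: $N=5$. The successors of each residue are as follows.
\[
\begin{array}{c|ccccc}
 &0&1&2&3&4\\ \hline
S&\{0,2,3,4\}&\{0,3,4\}&\{0,4\}&\{0\}&\emptyset\\
T&\{2\}&\emptyset&\{0,1,2,4\}&\{0,1,2\}&\{1,2\}
\end{array}
\]
Applying $g$ to $(0,2)^n$, $(2,0)^n$ and either $(0,0)\in S$ or $(2,2)\in T$, we get
\[
 g(0^{n+1},2^n)=0,\qquad g(0^n,2^{n+1})=2 .
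\]
Let $Q(x,y)$ say that there is a path from $x$ to $y$ whose four steps are in $T,S,T,S$, in this order. From the table, the $Q$-successors of $0$ are exactly $0,3,4$. The paths $2,1,3,0,2$ and $4,1,3,0,2$ show that $Q$ contains $(2,2)$ and $(4,2)$.

Put $z=g(0^n,2^n,3)$. The pairs $(0,2)^n$, $(2,0)^n$, $(3,0)$ of $T$ give $T(z,0)$, so $z\in\{2,3\}$. The pairs $(0,0)^n$, $(2,2)^n$, $(0,3)$ of $Q$ give $Q(0,z)$. Therefore $z=3$. Finally, the relation $Q'(x,y)$ defined by $\exists u\,(S(x,u)\wedge Q(u,y))$ contains the pairs $(0,2)^n$, $(2,2)$, $(2,0)^{n-1}$, $(3,0)$, with $u=2,4,0,0$ respectively. Applying $g$ gives $Q'(3,2)$. But the only $S$-successor of $3$ is $0$, and $Q(0,2)$ is false. This contradiction completes the proof of hardness.

Now let $N\leq4$. By~\cite{JCC}, CSP$(\Gamma)$ is solvable in polynomial time if $\Gamma$ has a majority polymorphism, that is, a ternary polymorphism that returns the repeated value whenever two arguments agree. For $N\leq3$, take any majority operation. For $N=4$, any three distinct residues form an arc, and we take the majority operation that returns the middle element of this arc. In both cases the operation acts on every arc of length $N-1$ as the median with respect to the order along that arc.

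If $\pi_a(x)<\pi_b(y)$, then $x$ lies in $\{a,\dots,a+N-2\}$ and $y$ lies in $\{b+1,\dots,b+N-1\}$. On these two arcs our operation is the median with respect to $\pi_a$ and $\pi_b$, respectively. Medians preserve strict inequality, so the operation preserves all strict constraints.
\end{proof}

\begin{remark}
We leave open the explicit classification of fragments that involve strict inequalities, equalities, or comparisons with constants. One known algorithm, however, handles all such fragments with a fixed modulus that are not NP complete. Brakensiek, Guruswami, Wrochna and \v{Z}ivn\'y~\cite[Theorem~2]{BGWZ} show that their combination of the basic linear and affine relaxations decides CSP$(\Gamma)$ in polynomial time whenever $\Gamma$ has symmetric polymorphisms of arbitrarily large arities. Lemma~\ref{lem:sort} supplies these polymorphisms.
\end{remark}

\section{The infinite model}\label{sec:inf}

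The infinite model of~\cite[Remark~1]{BBGM} consists of the integers with the order $\leq_\infty$ in which the nonnegative integers precede the negative ones, each part keeping its usual order. Let $\SAT_\infty(F)$ be the problem obtained by using $\leq_\infty$ in place of $\leq_N$. Proposition~\ref{prop:BK} does not apply to an infinite domain, so here we give direct reductions.

\begin{theorem}\label{th:inf}
Let $F$ be a fragment. If some integer $c$ satisfies $c+k\leq_\infty c+\ell$ for all $(k,\ell)\in F$, then every instance of $\SAT_\infty(F)$ is satisfiable. Otherwise $\SAT_\infty(F)$ is NP complete.
\end{theorem}

\begin{proof}
The first assertion is clear, and membership in NP is shown in~\cite[Section~6]{BBGM}. We assume that there is no such $c$ and prove hardness. In this proof, intervals and inequalities without subscripts refer to the usual order of $\Z$.

The form with cuts $a,b$ now defines the relation $R_{a,b}$ given by $x-a\leq_\infty y-b$. With $\delta=b-a$,
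\begin{equation}\label{eq:inf}
 R_{a,b}(x,y)\iff
 \begin{cases}
  x+\delta\leq y<b&\text{if }x<a,\\
  y<b\ \text{ or }\ y\geq x+\delta&\text{if }x\geq a.
 \end{cases}
\end{equation}
In particular, each of the following four conditions implies $R_{a,b}(x,y)$:
\begin{equation}\label{eq:suff}
 x=a;\qquad y=b-1;\qquad y=x+\delta;\qquad x\geq a\text{ and }y<b .
\end{equation}

If $\delta=0$, every integer is a loop. If $\delta<0$, the integers that are not loops form the finite interval $[b,a)$, which we call the gap. Let $U$ be the cofinite set of integers outside the gaps of all forms in $F$ with $\delta<0$. The condition $x\in U$ can be expressed by the constraints $R_{a,b}(x,x)$ for these forms.

If $\delta>0$, the loops form the finite interval $[a,b)$, which we call the arc of the form. In this case \emph{every directed cycle of $R_{a,b}$ meets the arc}, because $R_{a,b}(x,y)$ and $y\notin[a,b)$ imply $x-a\leq_\infty y-b<_\infty y-a$. By our assumption, $F$ has at least one arc, and the intersection of all its arcs is disjoint from $U$.

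\medskip
Case 1: Some arc $[a,b)$ is disjoint from $U$. Let $\delta=b-a$, and let $[\lambda,\rho)$ be the maximal interval that contains this arc and is disjoint from $U$. It is the union of the gaps that it contains, and $\lambda-1,\rho\in U$.

Consider one of these gaps, $[b',a')$. If there is an $R_{a',b'}$-path of positive length from $y$ to $x$, then, by~\eqref{eq:inf},
\begin{equation}\label{eq:path}
 y\geq a'\quad\text{or}\quad x<b'.
\end{equation}
Conversely, \eqref{eq:path} implies that there are such paths, with repetitions allowed, of every sufficiently large length. If $y\geq a'$, descend by unit steps to $a'$, stay there as long as needed, and jump to $x$. If $x<b'$, jump to $b'-1$, descend by unit steps to $x$, and stay there. Fix a length $t\geq1$ that works for all these gaps and all $x,y\in[\lambda-1-\delta,\rho+\delta]$. Let $P(y,x)$ be the conjunction, over these gaps, of the statements that there is a path of length $t$ from $y$ to $x$. It can be expressed by constraints with auxiliary variables. For $x,y$ in the range just named, $P(y,x)$ holds whenever $y\geq\rho$ or $x<\lambda$.

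We reduce from the NP complete problem of 2-coloring a set of vertices so that no triple in a given list is monochromatic~\cite{Schaefer}. Each vertex becomes a variable constrained to lie in $U$. For each triple $(x_1,x_2,x_3)$, introduce two $R_{a,b}$-cycles $y_1,y_2,y_3$ and $z_1,z_2,z_3$ of new variables, and require
\[
 P(y_i,x_i)\quad\text{and}\quad P(x_i,z_i)\qquad(i=1,2,3).
\]

In any solution, some $y_i$ lies in $[a,b)$ and hence in one of the gaps $[b',a')$ used in $P$. By~\eqref{eq:path}, $x_i<b'$, and since $x_i\in U$ we get $x_i<\lambda$. Similarly some $z_j$ lies in one of these gaps, which forces $x_j\geq\rho$. So coloring the vertices according to whether their values are less than $\lambda$ leaves no triple monochromatic.

Conversely, given such a coloring, use the values $\lambda-1$ and $\rho$ for the two colors. In each triple choose $i,j$ with $x_i=\lambda-1$ and $x_j=\rho$. Give the first cycle the values $a,\rho,\rho+\delta$, starting at $y_i$. Give the second the values $b-1,\lambda-1-\delta,\lambda-1$, starting at $z_j$. The cycle constraints hold by~\eqref{eq:suff}. Every required instance of $P$ holds because its first argument is at least $\rho$ or its second is less than $\lambda$.

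\medskip
Case 2: Every arc meets $U$. Let $A_1=[a_1,b_1)$ be an arc with the least right end, and let $A_2=[a_2,b_2)$ be an arc with the greatest left end. Write $R_1,R_2$ for their relations and $\delta_1,\delta_2$ for their lengths. The intersection of all the arcs is $A_1\cap A_2$, so $A_1\cap A_2\cap U=\emptyset$. Hence neither arc contains the other, and $a_1<a_2$, $b_1<b_2$.

The substitution $x\mapsto-1-x$ turns $R_{a,b}$ into the converse of $R_{-b,-a}$. It therefore gives an equivalent fragment in which $U$ and all the arcs are reflected, and the roles of $A_1$ and $A_2$ are exchanged. So we may assume that $\delta_1\leq\delta_2$.

We reduce from graph 3-colorability, following the plan of~\cite[Section~4]{BBGM} with a different gadget for the edges. For each vertex $v$, take an $R_1$-cycle of three variables $v_0,v_1,v_2$, all constrained to lie in $U$. For each edge $\{v,w\}$ and each color $c\in\{0,1,2\}$, take new variables $e,f$ and require
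\[
 R_2(v_c,e),\qquad R_2(w_c,f),\qquad R_1(e,f),\qquad R_1(f,e).
\]

Given a solution, assign to $v$ a color $c$ with $v_c\in A_1$; one exists because every $R_1$-cycle meets $A_1$. Every element of $A_1\cap U$ is less than $a_2$. So, if both ends of an edge had color $c$, then~\eqref{eq:inf} would give $e,f\geq a_1+\delta_2\geq b_1$. The $R_1$-cycle $e,f$ would then miss $A_1$. Thus the coloring is proper.

Conversely, suppose that a proper coloring is given. Choose $q\in A_1\cap U$, and choose $s\geq\max\{a_2,q+\delta_1\}$ with $s,s+\delta_1\in U$. If $v$ has color $c$, give its cycle the values $q,s,s+\delta_1$, starting at $v_c$. The cycle constraints hold by~\eqref{eq:inf}. For any edge and any color $c$, one end of the edge does not have color $c$. By symmetry we may call it $w$, and then $w_c\geq a_2$. Put $e=b_2-1$ and $f=a_1$. All four constraints hold by~\eqref{eq:suff}.
\end{proof}

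\end{document}
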